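\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}

\title{Characterizing the Distinguishability of Product Distributions\\ with a Loss Independent of the Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

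\begin{document}
\maketitle

\begin{abstract}
How well can a small circuit tell two distributions $X_0,X_1$ apart from $k$ independent samples? Marcussen, Putterman, and Vadhan showed that the answer is given by the total variation distance between the $k$-fold products of two proxy distributions that are indistinguishable from $X_0,X_1$. This distance bounds the advantage of circuits of size $s$, and is attained by circuits of a larger size $s'$. For total error $\eps$, the best previous bound on $s'$, due to Dwork and Tankala, has leading term $O(sk^3/\eps^2)$, or $O(sk^5/\eps^4)$ if only $X_0$ may be replaced.

We remove the dependence on $k$. We replace only $X_0$, by one proxy $\widetilde X_0$ that gives error $\eps$ for all $k$ simultaneously, with
\[
s'=O(s/\eps^{23})+\poly(1/\eps).
\]
Moreover, $k$ samples of $\widetilde X_0$ remain $\eps$-indistinguishable from $k$ samples of $X_0$ until the total variation distance reaches $1-\eps$. Hence the Hellinger distance between $\widetilde X_0$ and $X_1$ characterizes the computational sample complexity with a constant-factor loss in circuit size.

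The proof applies multicalibration to blocks of samples. This yields a proxy whose coordinates are dependent, and we show how to turn it into a product distribution by shuffling.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we see $k$ independent samples from one of two known distributions $X_0,X_1$ on a finite set $\cX$, and must name the source. Write $X^k$ for the law of $k$ independent copies of $X$. With unlimited computation, the best advantage is the total variation distance $\tv(X_0^k,X_1^k)$. Its growth is governed by the squared Hellinger distance $d_H^2(X_0,X_1)=\frac12\sum_x(\sqrt{X_0(x)}-\sqrt{X_1(x)})^2$:
\begin{equation}\label{eq:hell}
1-e^{-k\,d_H^2(X_0,X_1)}\le \tv(X_0^k,X_1^k)\le \sqrt{2k}\,d_H(X_0,X_1).
\end{equation}
Constant advantage therefore takes $\Theta(d_H^{-2}(X_0,X_1))$ samples.

In cryptography and complexity theory the observer is a small circuit. Let $d_s(U,V)$ be the largest advantage with which a Boolean circuit of at most $s$ gates distinguishes $U$ from $V$. The hybrid argument \cite{GM84} gives $d_s(X_0^k,X_1^k)\le k\,d_s(X_0,X_1)$, and Halevi and Rabin \cite{HR08} and Geier \cite{Gei22} sharpened this bound. The first characterization that is tight for each pair of distributions is due to Marcussen, Putterman, and Vadhan. Their proof uses multicalibration \cite{HKRR18}, following Casacuberta, Dwork, and Vadhan \cite{CDV24}.

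\begin{theorem}[\cite{MPV25}]\label{thm:mpv}
For all $X_0,X_1$, $s$, and $\eps>0$, there are distributions $\widetilde X_0,\widetilde X_1$ with $d_s(X_b,\widetilde X_b)\le\eps$ for $b\in\{0,1\}$ such that, for every $k$,
\[
d_s(X_0^k,X_1^k)-2k\eps\ \le\ \tv(\widetilde X_0^k,\widetilde X_1^k)\ \le\ d_{s'}(X_0^k,X_1^k)+2k\eps,
\]
where $s'=O(sk/\eps^6)+\poly(k/\eps)$. One can take $\widetilde X_1=X_1$ with $s'=O(sk/\eps^{12})+\poly(k/\eps)$.
\end{theorem}

We call $\widetilde X_0,\widetilde X_1$ \emph{proxies}. Dwork and Tankala \cite[Theorem 1.17]{DT26} lowered the exponents $6$ and $12$ to $2$ and $4$. More recently, Steinberger and Zhang \cite[Theorem 5]{SZ26} gave a geometric version for the region of achievable acceptance probabilities. It uses no proxies, and its circuits have size $O(k^3\eps^{-2}(s+\log(k/\eps)))$ for total error $\eps$.

All of these results lose a polynomial in $k$. Theorem~\ref{thm:mpv} says nothing once $k\ge1/\eps$, so to treat $k$ samples one must construct proxies with error $\eps/k$. Even for constant total error, the best bound on $s'/s$ is then $O(k^3)$. The loss is large in the setting of weak indistinguishability, where many samples are needed and $k$ can be comparable to $s$.

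\subsection{Main Results}

We show that neither the error nor the circuit size has to depend on $k$.

\begin{theorem}\label{thm:main}
For all distributions $X_0,X_1$ on $\cX$, all $s\ge1$, and all $\eps\in(0,1/2]$, there is a distribution $\widetilde X_0$ on $\cX$ with the following properties. Let $K$ be the least $k\ge1$ with $\tv(\widetilde X_0^k,X_1^k)\ge1-\eps$, or $\infty$ if there is none.
\begin{enumerate}
\item For every $k\le K$, and in particular for $k=1$, we have $d_s(X_0^k,\widetilde X_0^k)\le\eps$.
\item For every $k$, we have $d_s(X_0^k,X_1^k)\le \tv(\widetilde X_0^k,X_1^k)+\eps$.
\item For every $k$, we have $d_{s'}(X_0^k,X_1^k)\ge \tv(\widetilde X_0^k,X_1^k)-\eps$, where $s'=O(s/\eps^{23})+\poly(1/\eps)$.
\end{enumerate}
\end{theorem}

Item 1 is what lets us substitute the proxy for $X_0$ inside any computation of size $s$ that uses many samples. The table compares the leading terms of $s'$ when the total error on $k$ samples is $\eps$.
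\begin{center}
\begin{tabular}{l|cc}
 & two proxies & one proxy ($\widetilde X_1=X_1$)\\ \hline
Marcussen, Putterman, and Vadhan \cite{MPV25} & $sk^7/\eps^6$ & $sk^{13}/\eps^{12}$\\
Dwork and Tankala \cite{DT26} & $sk^3/\eps^2$ & $sk^5/\eps^4$\\
Theorem~\ref{thm:main} & $s/\eps^{23}$ & $s/\eps^{23}$
\end{tabular}
\end{center}
For example, take $\eps=1/100$ and apply \eqref{eq:hell}. To reach advantage $1/2$, circuits of size $s$ need $\Omega(d_H^{-2}(\widetilde X_0,X_1))$ samples, while circuits of size $O(s)$ succeed with $O(d_H^{-2}(\widetilde X_0,X_1))$ samples. The constants are absolute, however small the Hellinger distance is.

\begin{remark}
The theorem holds for general families of tests (Theorem~\ref{thm:general}). In that generality, Item 1 cannot be demanded for all $k$. Also, any construction that first obtains single-sample error $\eps/k$, as the earlier ones do, must lose a factor $\Omega(k^2/\eps^2)$. See Section~\ref{sec:limits}.
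\end{remark}

For a prescribed number of samples, the theorem takes the following form. Here and in the next two results, $s'$ is as in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:fixed}
For all $X_0,X_1,s,\eps$, and $k$, there is a distribution $Q$ on $\cX$ such that
\[
d_s(X_0^k,Q^k)\le\eps\qquad\text{and}\qquad \tv(Q^k,X_1^k)\le d_{s'}(X_0^k,X_1^k)+2\eps.
\]
\end{corollary}

The Hardcore Lemma \cite{Imp95,Hol05,MT10}, applied to the pair $X_0^k,X_1^k$, also gives proxies with a loss independent of $k$. Those are arbitrary distributions on $\cX^k$. The corollary shows that the samples can be kept independent and identically distributed. This suggests a many-sample version of the pseudo-Hellinger distance of \cite{MPV25}.

\begin{definition}
The \emph{$(s,\eps,k)$ pseudo-Hellinger distance} from $X_0$ to $X_1$ is the minimum of $d_H(Q,X_1)$ over all $Q$ with $d_s(X_0^k,Q^k)\le\eps$.
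\end{definition}

\begin{theorem}\label{thm:pseudo}
If the $(s,\eps,k)$ pseudo-Hellinger distance from $X_0$ to $X_1$ is $\delta$, then
\[
d_s(X_0^k,X_1^k)\le\sqrt{2k}\,\delta+\eps\qquad\text{and}\qquad d_{s'}(X_0^k,X_1^k)\ge1-e^{-k\delta^2}-2\eps.
\]
Moreover, there is an absolute constant $C$ for which the following holds. If $X_1$ is uniform and $d_{Cs}(X_0^k,X_1^k)\le1/2$, then $d_s(X_0^k,Q^k)\le1/100$ for some $Q$ whose R\'enyi $\frac12$-entropy is at least $\log_2|\cX|-3/k$.
\end{theorem}

Dwork and Tankala \cite[Theorem 1.18]{DT26} also showed that one circuit size can serve on both sides of the characterization, if that size may depend on the distributions. For total error $\eps$, their size lies between $s$ and $s\cdot k^{O(k^2/\eps^2)}$. We remove $k$ from this bound too.

\begin{corollary}\label{cor:nogap}
For all $X_0,X_1,s,\eps$, and $k$, there are a size $s^*\in[s,\ s\cdot\eps^{-O(1/\eps)}]$ and a distribution $Q$ such that $d_{s^*}(X_0^k,Q^k)\le\eps$ and $|d_{s^*}(X_0^k,X_1^k)-\tv(Q^k,X_1^k)|\le3\eps$.
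\end{corollary}

We have not optimized the exponent $23$, and Theorem~\ref{thm:main} improves the earlier circuit sizes only when $k$ exceeds a fixed power of $1/\eps$. A by-product of the first step of our proof covers smaller $k$.

\begin{proposition}\label{prop:small}
For $\eps\le1/2$, Theorem~\ref{thm:mpv} holds with $s'=O(s\min\{k,\log(1/\eps)\}/\eps^2)+\poly(1/\eps)$. Requiring $\widetilde X_1=X_1$ costs a further factor $O(\log(1/\eps))$.
\end{proposition}

\subsection{Technical Overview}

Write $X=X_0$ and $P=X_1$. The distinguisher of \cite{MPV25} computes, for each sample, its part in a multicalibrated partition of $\cX$. We cannot afford even one circuit of size $s$ per sample, so our distinguisher must process many samples together.

\subsubsection{Multicalibrating Blocks}

We group the samples into blocks of length $m$ and multicalibrate the pair $X^m,P^m$. We increase $m$ until the label of one block is about to carry squared Hellinger distance more than $h=\poly(\eps)$. Only $\poly(1/\eps)$ blocks of this length matter, since after that many the advantage is close to $1$. Multicalibration gives a proxy for a whole block,
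\[
Y=uP^m+wX^m .
\]
Here $u$ is a bounded reweighting of $P^m$. The second term has mass $\delta=O(h)$ and lives on the parts where $P^m$ has too little mass to be reweighted. The coordinates of $Y$ are dependent, and our main task is to extract from it a proxy for a single sample.

\subsubsection{Shuffling and Planting}

Draw $B$ independent blocks from an exchangeable distribution $W$ on $\cX^m$, and permute all $mB$ samples at random. This operation fixes $X^{mB}$ and $P^{mB}$. So it preserves indistinguishability from the first, and does not increase the distance to the second. It also destroys the dependence within blocks: if $Q$ is the marginal of $W$, then the result is within
\[
(1+\ln B)\sqrt{\chi^2(W\,\|\,Q^m)}
\]
of $Q^{mB}$. The bound grows only logarithmically with $B$. Hence it remains small well after the blocks have become easy to tell from $P^m$.

We cannot apply this to $Y$ itself. The distributions $X$ and $P$ may have disjoint supports. In that case the term $wX^m$ moves the marginal a distance $\delta$ away from $P$, whereas we can afford only about $\delta/m$. We prove that, after shuffling with fresh samples of $X$, the measure $wX^m$ is close to $\delta\,Z\otimes X^{m-1}$ for a suitable $Z$. In other words, conditioning a block on a rare event acts like planting \emph{one} special sample. The other $m-1$ samples can then be replaced by samples of $P$, and the shuffling bound applies.

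\subsubsection{Sources of the Ideas}

The block proxy is a variant of the one-proxy construction in \cite[Section 5]{MPV25}. We build the partition by the split-and-merge method of Mansour and McAllester \cite{MM02}, which Gopalan, Reingold, Sharan, and Wieder \cite{GRSW21} used to multicalibrate a pair of distributions. A bound on the number of rounds in terms of a divergence also appears in \cite[Proposition 9]{SZ26}. Lemma~\ref{lem:dilute} is Hoeffding's variance calculation for $U$-statistics \cite{Hoe48}. Han and Niles-Weed \cite{HN24} use a related $\chi^2$ expansion, with a vanishing first-order term, to show that permutation mixtures are nearly independent. The stopping argument in Lemma~\ref{lem:plant} is of the kind used to prove the Hoffmann-J{\o}rgensen inequality. Our contribution is the passage from a block proxy to a product proxy (Proposition~\ref{prop:blocks}), including the planting lemma.

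\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mc} constructs the partition and the block proxy. Section~\ref{sec:shuffle} contains the statistical lemmas on shuffling, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:cor} derives the remaining results stated above, and Section~\ref{sec:limits} gives the black-box limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distinguishability}

Besides \eqref{eq:hell}, we use the standard facts that $d_H^2\le\tv$, that $1-d_H^2(U^k,V^k)=(1-d_H^2(U,V))^k$, and that neither distance increases under a randomized map. We write $\chi^2(U\|V)=\sum_x(U(x)-V(x))^2/V(x)$, with $0/0=0$. For a function $g$ and a distribution $U$, the signed measure $gU$ is $x\mapsto g(x)U(x)$. All implied constants are absolute.

\begin{definition}
A \emph{test family} $\cF$ consists of a nonempty set of functions $\cX^k\to\{0,1\}$ for each $k$. It must be closed under permuting the samples, fixing some samples to constants, and adding samples that are ignored. We write $\cF[q,t]$ for the functions computed by calling at most $q$ tests from $\cF$ on the input and passing the answers to a circuit with at most $t$ gates.
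\end{definition}

We encode $\cX$ by bit strings, and measure the size of a circuit by its number of fan-in-two gates, with constants and negations free. Circuits of size at most $s$ then form a test family, for which functions in $\cF[q,t]$ have size at most $qs+t$.

For a signed measure $\mu$ on $\cX^k$, let
\[
\|\mu\|_1=\sum_x|\mu(x)|,\qquad \|\mu\|_{\cF}=\max_{f\in\cF}\Big|\sum_xf(x)\mu(x)\Big|\le\|\mu\|_1 .
\]
For distributions, put $d_\cF(U,V)=\|U-V\|_\cF\le\tv(U,V)$. Since tests may ignore samples, $d_\cF(U^k,V^k)$ is nondecreasing in $k$.

\subsection{Shuffles}

Let $\Sym$ denote averaging a measure or a function over all permutations of its coordinates. A distribution fixed by $\Sym$ is \emph{exchangeable}. The \emph{shuffle} of signed measures $\mu$ on $\cX^m$ and $\nu$ on $\cX^n$ is $\mu*\nu=\Sym(\mu\otimes\nu)$. This product is bilinear, commutative, and associative, and $X^m*X^n=X^{m+n}$. We interpret $\mu*X^0$ as $\Sym(\mu)$.

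For either of the two norms, $\|\mu*\nu\|\le\|\mu\|\,\|\nu\|_1$. For $\|\cdot\|_\cF$ this follows by fixing the permutation and the samples that come from $\nu$. Hence, for an exchangeable distribution $W$ on $\cX^m$ and a distribution $X$ on $\cX$, telescoping gives
\begin{equation}\label{eq:hybrid}
\|W^{*B}-X^{mB}\|\le\sum_{j=1}^B\big\|(W-X^m)*X^{m(j-1)}\big\|
\end{equation}
in either norm. The usual hybrid argument would drop the factor $X^{m(j-1)}$. Our gain comes from keeping it.

\subsection{Multicalibration}

Let $U,V$ be distributions on $\cX^m$, and let $p$ be a partition of $\cX^m$, viewed as a map to a set of labels. Write $a=p(U)$ and $b=p(V)$ for the label distributions. Write $U_i,V_i$ for the conditional distributions on part $i$, chosen arbitrarily when the mass is zero. We use the following weighted form of multicalibration.

\begin{definition}
Let $c_i=\min\{a_i,Mb_i\}$. The partition $p$ is \emph{$(\alpha,M)$-multicalibrated} for $(U,V)$ if, for every $f\in\cF$,
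\[
\sum_ic_i\,\big|\E_{U_i}f-\E_{V_i}f\big|\le\alpha .
\]
\end{definition}

\section{Applying Multicalibration to Blocks}\label{sec:mc}

In this section $U,V$ are distributions on $\cX^m$, $M\ge4$, and $0<\alpha<1$. No bound depends on $m$.

\subsection{The Partition and Its Distinguisher}

\begin{lemma}\label{lem:partition}
There is an $(\alpha,M)$-multicalibrated partition for $(U,V)$ whose label distributions $a,b$ satisfy the following. For all $B\ge1$ and $\eta\in(0,1)$,
\[
d_{\cF[q,t]}(U^B,V^B)\ge\tv(a^B,b^B)-\eta,
\]
where $q\le B+32\,\alpha^{-2}\min\{B,\ln(2/\eta)\}\ln M$ and $t=\poly(B,M,1/\alpha,1/\eta)$.
\end{lemma}

\begin{proof}
Let the bit $J$ be $0$ with probability $1/(1+M)$. Draw $x\sim U$ if $J=0$, and $x\sim V$ otherwise. The potential of a partition $p$ is $\Phi(p)=(1+M)\,I(J;p(x))$, where $I$ is mutual information in nats.

\emph{The potential is bounded by Hellinger distance.} Put $\kl(y,z)=y\ln(y/z)-y+z$. Then
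\[
\Phi(p)=\sum_i\min_{z\ge0}\big[\kl(a_i,z)+M\,\kl(b_i,z)\big],
\]
the minimum being attained at $z=(a_i+Mb_i)/(1+M)$. If $a_i\le4b_i$, the choice $z=b_i$ bounds the $i$th term by $(a_i-b_i)^2/b_i\le9(\sqrt{a_i}-\sqrt{b_i})^2$. If $a_i>4b_i$, the choice $z=\max\{b_i,a_i/M\}$ bounds it by $a_i\ln M+a_i$, and $a_i\le4(\sqrt{a_i}-\sqrt{b_i})^2$. Since $M\ge4$, we obtain
\begin{equation}\label{eq:potential}
\Phi(p)\le16\ln M\cdot d_H^2(p(U),p(V)).
\end{equation}

\emph{Splitting and merging.} Start from the trivial partition $p_0$. Suppose that $p_j$ is not multicalibrated, as witnessed by $f$, and let $\Delta_i=|\E_{U_i}f-\E_{V_i}f|$. Split every part according to $f$. By the chain rule and Pinsker's inequality, the potential rises by at least
\[
\sum_i\frac{2a_iMb_i}{a_i+Mb_i}\Delta_i^2\ \ge\ \sum_ic_i\Delta_i^2\ \ge\ \alpha^2 .
\]
The last step is Cauchy--Schwarz, using $\sum_ic_i\le1$.

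Next, divide $[0,1]$ into $\lceil1/\tau\rceil$ intervals of length at most $\tau=(\alpha^2/(4+4M))^2$. Merge the parts whose values of $\Pr[J=0\mid\text{part}]$ lie in the same interval, placing parts of mass zero anywhere. Call the result $p_{j+1}$. The binary entropy function varies by at most $2\sqrt\tau$ on each interval, so merging lowers the potential by at most $2(1+M)\sqrt\tau=\alpha^2/2$.

Thus $\Phi(p_j)\ge j\alpha^2/2$, and \eqref{eq:potential} gives
\begin{equation}\label{eq:progress}
d_H^2(p_j(U),p_j(V))\ge\frac{j\alpha^2}{32\ln M}.
\end{equation}
The process therefore stops at a multicalibrated partition $p_T$ with $T\le32\alpha^{-2}\ln M$. This is the partition in the statement. Each $p_j$ is computed by $j$ calls to $\cF$ and $j$ lookup tables of size $\poly(M/\alpha)$.

\emph{The distinguisher.} Let $j=\min\{T,\lceil32\ln M\ln(2/\eta)/(B\alpha^2)\rceil\}$. If $j<T$, then \eqref{eq:progress} and \eqref{eq:hell} show that $p_j(U)^B$ and $p_j(V)^B$ are at distance at least $1-\eta/2$. So in either case their distance is at least $\tv(a^B,b^B)-\eta/2$.

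Round $p_j(U)$ and $p_j(V)$ to distributions whose probabilities have $O(\log(BM/(\alpha\eta)))$ bits, moving each by at most $\eta/(8B)$ in total variation. The distinguisher computes $p_j$ on each of the $B$ blocks and performs the exact likelihood ratio test for the rounded distributions. This amounts to comparing two products of $B$ integers. Rounding costs at most $\eta/4$ in the distance between the products, and at most $\eta/4$ more when the test is run on the true labels. The number of calls is $Bj$, which is within the stated bound.
\end{proof}

\subsection{A Proxy for One Block}

Fix an $(\alpha,M)$-multicalibrated partition. On part $i$, set $u=c_i/b_i\in[0,M]$ and $w=(a_i-c_i)/a_i\in[0,1]$. The \emph{block proxy} is the distribution
\[
Y=uV+wU=\sum_ic_iV_i+\sum_i(a_i-c_i)U_i .
\]

\begin{lemma}\label{lem:proxy}
Suppose that $d_H^2(a,b)\le h$. Then:
\begin{enumerate}[label=(\alph*)]
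\item $d_\cF(U,Y)\le\alpha$ and $d_\cF(U,V)\le\alpha+\sqrt{2h}$.
\item $\E_Uw\le8h$, $\ \Pr_V[u<1/4]\le8h$, and $\E_V(u-1)^2\le8Mh$.
\item If a distribution $Y'$ satisfies $Y'\ge uV$ pointwise, then $\tv((Y')^B,V^B)\le\tv(a^B,b^B)+8Bh/M$ for every $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound holds because $U-Y=\sum_ic_i(U_i-V_i)$. Both $Y$ and $V$ dominate $\sum_i\min\{a_i,b_i\}V_i$, so $\tv(Y,V)\le\tv(a,b)\le\sqrt{2h}$. This gives the second bound.

(b) Call part $i$ \emph{heavy} if $a_i>Mb_i$. For a heavy part, $a_i\le4(\sqrt{a_i}-\sqrt{b_i})^2$. Hence the heavy parts have mass at most $8h$ under $U$, and at most $8h/M$ under $V$. The first bound follows because $w$ vanishes on the other parts. If $u<1/4$ on part $i$, then $b_i\le4(\sqrt{a_i}-\sqrt{b_i})^2$, which gives the second bound. For the third,
\[
\E_V(u-1)^2\le4M\,\E_V(\sqrt u-1)^2\le4M\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le8Mh.
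\]

(c) On a part that is not heavy, $Y'\ge a_iV_i$ and $V=b_iV_i$. So the total mass of $\min\{(Y')^B,V^B\}$ is at least the sum of $\min\{a^B,b^B\}$ over label sequences with no heavy label. The omitted sequences have mass at most $8Bh/M$ under $b^B$.
\end{proof}

\section{Shuffling Blocks}\label{sec:shuffle}

The three lemmas of this section are purely statistical. We use the Hoeffding decomposition: every $g\in L^2(X^m)$ is an orthogonal sum $\sum_{S\subseteq[m]}g_S$, where $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them when the others are fixed. We say that $g$ has \emph{order at least $d$} if $g_S=0$ whenever $|S|<d$. Order at least $1$ means that $\E g=0$. Order at least $2$ means that $\E[g\mid x_i]=0$ for every $i$.

\begin{lemma}[Dilution]\label{lem:dilute}
If $g\in L^2(X^m)$ has order at least $d$, then for every $j\ge1$,
\[
\big\|(gX^m)*X^{m(j-1)}\big\|_1\le j^{-d/2}\|g\|_2 .
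\]
\end{lemma}

\begin{proof}
Symmetrizing $g$ preserves the left side and the order, and does not increase $\|g\|_2$. So assume that $g$ is symmetric, and write $g_S(x)=g_{|S|}(x_S)$. Let $n=mj$. The measure on the left has density $\bar g(x)=\E_R\,g(x_R)$ with respect to $X^n$, where $R$ is a random $m$-element subset of $[n]$. A fixed set of size $r$ lies in $R$ with probability $\pi_r=\binom mr/\binom nr\le j^{-r}$. Hence $\bar g=\sum_{S\subseteq[n],\,|S|\le m}\pi_{|S|}g_{|S|}(x_S)$, and
\[
\|\bar g\|_2^2=\sum_{r\ge d}\binom nr\pi_r^2\|g_r\|_2^2=\sum_{r\ge d}\pi_r\binom mr\|g_r\|_2^2\le j^{-d}\|g\|_2^2 .
\]
Finally, $\E|\bar g|\le\|\bar g\|_2$.
\end{proof}

\subsection{Replacing a Rare Event by One Planted Sample}

Let $w$ be the indicator of an event of probability $\delta$. Lemma~\ref{lem:dilute} replaces $wX^m$ by $\delta X^m$ with error $\sqrt{\delta/j}$. These errors add up to a constant over $1/\delta$ blocks, which is too much. If we may plant one sample, the exponent of $\delta$ improves from $1/2$ to $3/4$.

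\begin{lemma}[Planting]\label{lem:plant}
Let $w:\cX^m\to[0,1]$ have mean $\delta$ under $X^m$. There is a distribution $Z$ on $\cX$ such that, for every $j\ge1$,
\[
\big\|(wX^m-\delta\,Z\otimes X^{m-1})*X^{m(j-1)}\big\|_1\le\frac{2\delta^{3/4}}{\sqrt j}+\frac{\sqrt\delta}{j}.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta>0$ and that $w$ is symmetric. All expectations are under $X$ or $X^m$. Put $\ell(x)=\E[w\mid x_1=x]-\delta$, so that
\[
w=\delta+\sum_{i=1}^m\ell(x_i)+g,
\]
where $g$ has order at least $2$ and $\|g\|_2\le\|w\|_2\le\sqrt\delta$. By continuity, there is a real number $\theta$ with $m\,\E(\ell-\theta)_+=\delta$. Define
\[
Z=\frac m\delta(\ell-\theta)_+X,\qquad \psi=\min\{\ell,\theta\}+\frac\delta m,\qquad S_n=\sum_{i=1}^n\psi(x_i).
\]
Then $Z$ is a distribution and $\E\psi=0$. The measure $\delta\,Z*X^{m-1}$ has density $\sum_i(\ell(x_i)-\theta)_+$, and $w$ minus this density equals $S_m+g$. By Lemma~\ref{lem:dilute}, it suffices to prove that $\sigma:=\|S_m\|_2$ is at most $2\delta^{3/4}$. Assume that $\sigma>0$.

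We evaluate $\E[wS_m]$ exactly and then bound it from above. Let $\omega=\theta+\delta/m$. We have $\psi\le\omega$, so $\omega\ge0$, and $\psi=\omega$ wherever $\ell>\theta$. Since $\ell=\psi-\delta/m+(\ell-\theta)_+$,
\begin{equation}\label{eq:exact}
\E[wS_m]=m\,\E[\ell\psi]=\sigma^2+\omega\delta .
\end{equation}

For $y>0$, let $T$ be the first $n$ with $S_n>y$. Put $R=S_m-S_T$ if such an $n\le m$ exists, and $R=0$ otherwise. Each increment is at most $\omega$, so $S_m\le y+\omega+R$ always. The increments after time $T$ are independent of the past and have mean zero. Together with Kolmogorov's maximal inequality, this gives
\[
\E R^2\le\Pr[T\le m]\,\sigma^2\le\sigma^4/y^2 .
\]
As $w\ge0$, Cauchy--Schwarz yields $\E[wS_m]\le\delta y+\delta\omega+\sqrt\delta\,\sigma^2/y$. Compare this with \eqref{eq:exact}. The terms $\omega\delta$ cancel, and the choice $y=\sigma\delta^{-1/4}$ leaves $\sigma^2\le2\delta^{3/4}\sigma$.
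\end{proof}

\subsection{Shuffled Blocks Are Nearly Independent}

\begin{lemma}\label{lem:indep}
Let $P,Z$ be distributions on $\cX$, and suppose that $W=vP^m+\delta\,Z*P^{m-1}$ is a distribution, where $v$ is symmetric. Let $0<\gamma\le1\le M$, and assume that
\[
\gamma\le v\le M,\qquad \Var_{P^m}(v)\le\zeta,\qquad 0\le\delta\le\zeta\le\gamma/9 .
\]
Let $Q$ be the marginal of one coordinate of $W$. Then $\|P^m-Q^m\|_1\le\sqrt{18\zeta/\gamma}$, and for every $B\ge1$,
\[
\|W^{*B}-Q^{mB}\|_1\le18\,(1+\ln B)\,M\sqrt{\zeta/\gamma}.
\]
\end{lemma}

\begin{proof}
Every coordinate of $W$ has marginal $Q$. So $W$ is supported within the support of $Q^m$, and $W/Q^m-1$ has order at least $2$ in $L^2(Q^m)$. By \eqref{eq:hybrid} and Lemma~\ref{lem:dilute},
\begin{equation}\label{eq:shuffle}
\|W^{*B}-Q^{mB}\|_1\le\sum_{j=1}^B\frac1j\sqrt{\chi^2(W\|Q^m)}\le(1+\ln B)\sqrt{\chi^2(W\|Q^m)}.
\end{equation}
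It remains to bound the divergence. For a signed measure $\mu$ on $\cX^n$, let $N(\mu)$ be the norm $(\sum_x\mu(x)^2/Q^n(x))^{1/2}$.

\emph{Comparing $P$ with $Q$.} Let $\ell(x)=\E_{P^m}[v\mid x_1=x]-\E_{P^m}v$. By orthogonality, $m\,\E_P\ell^2\le\zeta$. Since $\E_{P^m}v=1-\delta$, we have
\[
Q-P=\ell P+\frac\delta mZ-\frac\delta mP,\qquad Q\ge\gamma P,\qquad Q\ge\frac\delta mZ .
\]
The two lower bounds on $Q$ show that each of the three terms of $Q-P$ has $N^2\le\zeta/(\gamma m)$. Thus $\chi^2(P\|Q)\le9\zeta/(\gamma m)$, and
\begin{equation}\label{eq:PQ}
N(P^m-Q^m)^2=(1+\chi^2(P\|Q))^m-1\le e^{9\zeta/\gamma}-1\le18\zeta/\gamma\le2 .
\end{equation}
This proves the first claim, because $\|\cdot\|_1\le N(\cdot)$.

\emph{The reweighted term.} Let $\rho=P^m/Q^m$. When $\rho>2$ we have $\rho^2\le4(\rho-1)^2$. Splitting according to whether $\rho\le2$, and using $|v-1|\le M$ and \eqref{eq:PQ}, we get
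\[
N((v-1)P^m)^2=\E_{P^m}[(v-1)^2\rho]\le2(\zeta+\delta^2)+4M^2\,\E_{Q^m}(\rho-1)^2\le76M^2\zeta/\gamma .
\]

\emph{The planted term.} Put $z=\delta Z/(mQ)\le1$ and $r=P/Q\le1/\gamma$, so that $\E_Qz=\delta/m$. The density of $\delta\,Z*P^{m-1}$ with respect to $Q^m$ is $\sum_iz(x_i)\prod_{i'\ne i}r(x_{i'})$. We have $\E_Qr^2\ge1$, and $(\E_Qr^2)^m\le3$ by \eqref{eq:PQ}. Expanding the square therefore gives
\[
N(\delta\,Z*P^{m-1})^2\le3\big(m\,\E_Qz^2+m^2(\E_Q[zr])^2\big)\le3(\delta+\delta^2/\gamma^2)\le6\zeta/\gamma .
\]

Finally, $W-Q^m=(P^m-Q^m)+(v-1)P^m+\delta\,Z*P^{m-1}$. Hence $\chi^2(W\|Q^m)\le3(18+76+6)M^2\zeta/\gamma=300M^2\zeta/\gamma$. Substitute this into \eqref{eq:shuffle}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We prove the following version for general tests. Theorem~\ref{thm:main} is the case where $\cF$ consists of the circuits of size at most $s$.

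\begin{theorem}[General version of Theorem~\ref{thm:main}]\label{thm:general}
For every test family $\cF$, all distributions $X,P$ on $\cX$, and all $\eps\in(0,1/2]$, there is a distribution $\widetilde X$ on $\cX$ with the following properties. Let $K$ be the least $k\ge1$ with $\tv(\widetilde X^k,P^k)\ge1-\eps$, or $\infty$ if there is none.
\begin{enumerate}
\item $d_\cF(X^k,\widetilde X^k)\le\eps$ for every $k\le K$.
\item $d_\cF(X^k,P^k)\le\tv(\widetilde X^k,P^k)+\eps$ for every $k$.
\item $d_{\cF[q,t]}(X^k,P^k)\ge\tv(\widetilde X^k,P^k)-\eps$ for every $k$, where $q=O(\eps^{-22}\log^{34}(1/\eps))$ and $t=\poly(1/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{From a Block Proxy to a Product Proxy}

\begin{proposition}\label{prop:blocks}
Let $M\ge4$, $0<\alpha<1$, and $0<72Mh\le\gamma\le1/8$. Suppose that an $(\alpha,M)$-multicalibrated partition for $(X^m,P^m)$ has label distributions $a,b$ with $d_H^2(a,b)\le h$. Put
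\[
\xi_B=B\gamma h+\ln(B+2)\sqrt{M^3h/\gamma}.
\]
There is a distribution $Q$ on $\cX$ such that, for every integer $B\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $d_\cF(X^{mB},Q^{mB})=O(B\alpha+h^{3/4}\sqrt B+\xi_B)$.
\item $\tv(Q^k,P^k)\le\tv(a^B,b^B)+O(Bh/M+\xi_B)$ whenever $k\le m(B+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Y=uP^m+wX^m$ be the block proxy, and let $\delta=\E_{X^m}w\le8h$. Take $Z$ from Lemma~\ref{lem:plant}, and define the distributions
\[
Y'=uP^m+\delta\,Z\otimes P^{m-1},\qquad W_0=\Sym(Y').
\]
We compare $W_0^{*B}$ with each of $X^{mB}$, $P^{mB}$, and $Q^{mB}$. All three distances are zero when $B=0$, so take $B\ge1$ in these comparisons.

\emph{Comparison with $X^{mB}$.} Write
\[
X^m-Y'=(X^m-Y)+(wX^m-\delta\,Z\otimes X^{m-1})+\delta\,Z\otimes(X^{m-1}-P^{m-1}).
\]
Shuffle this identity with $X^{m(j-1)}$ and take $\|\cdot\|_\cF$. By Lemma~\ref{lem:proxy}(a), the first term contributes at most $\alpha$, and the third contributes at most $\delta\,d_\cF(X^m,P^m)\le\delta(\alpha+\sqrt{2h})$. Lemma~\ref{lem:plant} bounds the second term. Summing over $j$ in \eqref{eq:hybrid} gives
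\[
d_\cF(X^{mB},W_0^{*B})\le2B\alpha+B\delta\sqrt{2h}+4\delta^{3/4}\sqrt B+(1+\ln B)\sqrt\delta .
\]
The second summand is $O((h^{3/4}\sqrt B)^2)$, and the left side is at most $1$. Therefore
\begin{equation}\label{eq:toX}
d_\cF(X^{mB},W_0^{*B})=O(B\alpha+h^{3/4}\sqrt B+\xi_B).
\end{equation}

\emph{Comparison with $P^{mB}$.} We have $W_0^{*B}=\Sym((Y')^B)$, and $\Sym$ fixes $P^{mB}$. By Lemma~\ref{lem:proxy}(c),
\begin{equation}\label{eq:toP}
\tv(W_0^{*B},P^{mB})\le\tv(a^B,b^B)+8Bh/M .
\end{equation}

\emph{Definition of $Q$ and comparison with $Q^{mB}$.} Lemma~\ref{lem:indep} needs a density that is bounded below, so let $u'=\max\{u,2\gamma\}$. Since $2\gamma\le1/4$, Lemma~\ref{lem:proxy}(b) gives $\kappa:=\E_{P^m}(u'-u)\le16\gamma h\le1$. Set
\[
v=\frac{\Sym(u')}{1+\kappa},\qquad W=vP^m+\frac{\delta}{1+\kappa}\,Z*P^{m-1}.
\]
Then $W$ is a distribution, $\|W-W_0\|_1\le2\kappa$, and $\gamma\le v\le M$. Also
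\[
\Var_{P^m}(v)\le\E_{P^m}(u'-1)^2\le\E_{P^m}(u-1)^2\le8Mh .
\]
So Lemma~\ref{lem:indep} applies with $\zeta=8Mh\le\gamma/9$. Let $Q$ be the marginal of $W$. As $\|W^{*B}-W_0^{*B}\|_1\le2B\kappa$, the lemma gives
\begin{equation}\label{eq:toQ}
\|W_0^{*B}-Q^{mB}\|_1=O(\xi_B),\qquad \|P^m-Q^m\|_1=O(\xi_0).
\end{equation}

Part (a) follows from \eqref{eq:toX} and \eqref{eq:toQ}. Part (b) follows from \eqref{eq:toP} and \eqref{eq:toQ}, because $\tv(Q^k,P^k)\le\tv(Q^{mB},P^{mB})+\tv(Q^m,P^m)$ for $k\le m(B+1)$.
\end{proof}

\subsection{Choosing the Block Length}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Decreasing $\eps$ strengthens the three inequalities and can only increase $K$. So we may assume that $\eps$ is below a sufficiently small absolute constant. Set
\[
L=\ln\frac2\eps,\quad M=\frac{L^2}{\eps},\quad \gamma=\frac{\eps^3}{L^3},\quad h=\frac{\eps^8}{L^{13}},\quad \alpha=\gamma h,\quad B_1=\Big\lceil\frac Lh\Big\rceil,\quad B_2=\Big\lceil\frac{4B_1L}{\eps^2}\Big\rceil .
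\]
These satisfy $72Mh\le\gamma\le1/8$. We have $B_2h=O(L^2/\eps^2)$, $\ln(B_2+2)=O(L)$, and $M^3h/\gamma=\eps^2/L^4$. Hence
\begin{equation}\label{eq:errors}
B_2\alpha+h^{3/4}\sqrt{B_2}+\xi_{B_2}+B_1h/M=O(\eps/L).
\end{equation}
Since $L$ is large, each fixed multiple of this quantity that occurs below is at most $\eps/2$.

For every $m\ge1$, apply Lemma~\ref{lem:partition} to $(X^m,P^m)$. Let $a_{(m)},b_{(m)}$ be the label distributions, and let $h_m=d_H^2(a_{(m)},b_{(m)})$. Take $q,t$ large enough for that lemma with $\eta=\eps/2$ and all $B\le2B_1$. Then $q=O(B_1+L^2/\alpha^2)=O(L^{34}/\eps^{22})$ and $t=\poly(1/\eps)$, independently of $m$. Writing $A(k)=d_{\cF[q,t]}(X^k,P^k)$, we have
\begin{equation}\label{eq:A}
A(k)\ge\tv\big(a_{(m)}^B,b_{(m)}^B\big)-\eps/2\qquad\text{whenever } 0\le B\le2B_1 \text{ and } mB\le k .
\end{equation}

If $h_m\le h$ for every $m$, then Lemma~\ref{lem:proxy}(a) gives $d_\cF(X^m,P^m)\le\alpha+\sqrt{2h}\le\eps$ for every $m$. In this case $\widetilde X=P$ satisfies all three items. Otherwise, let $n$ be the least integer with $h_n>h$, and put
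\[
m=\max\{1,n-1\},\qquad k_1=nB_1,\qquad k_2=mB_2 .
\]
Note that $n\le2m$. Applying \eqref{eq:A} and \eqref{eq:hell} to $B_1$ blocks of length $n$ gives
\begin{equation}\label{eq:saturate}
A(k)\ge1-e^{-L}-\eps/2=1-\eps\qquad\text{for all }k\ge k_1 .
\end{equation}

\emph{Step 1: a proxy for $k_2$ samples.} We find a distribution $Q$ such that
\begin{equation}\label{eq:goal}
d_\cF(X^{k_2},Q^{k_2})\le\eps\qquad\text{and}\qquad\tv(Q^k,P^k)\le A(k)+\eps\ \text{ for all }k .
\end{equation}
By \eqref{eq:saturate}, the second condition needs checking only for $k<k_1$.

Suppose that $n\ge2$. Then $h_m\le h$, and we take $Q$ from Proposition~\ref{prop:blocks}. Part (a) with $B=B_2$, together with \eqref{eq:errors}, gives the first condition. For $k<k_1$, let $B=\lfloor k/m\rfloor\le2B_1$. Part (b), \eqref{eq:errors}, and \eqref{eq:A} give the second condition.

Suppose that $n=1$. Then we take $Q$ to be the block proxy for blocks of length $1$. By Lemma~\ref{lem:proxy}(a) and \eqref{eq:hybrid}, $d_\cF(X^{k_2},Q^{k_2})\le B_2\alpha\le\eps$. Let $k<k_1=B_1$. If $kh_1\ge L$, then $A(k)\ge1-\eps$ by \eqref{eq:A} and \eqref{eq:hell}, and the second condition holds. Otherwise, Lemma~\ref{lem:proxy}(c) with $h_1$ in place of $h$, together with \eqref{eq:A}, gives
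\[
\tv(Q^k,P^k)\le A(k)+\eps/2+8L/M\le A(k)+\eps .
\]

\emph{Step 2: ensuring that $K\le k_2$.} Let $\lambda=\eps^2/(2k_1)$. We find a distribution $\widetilde X$ that satisfies \eqref{eq:goal} and has $d_H^2(\widetilde X,P)\ge\lambda$. If $d_H^2(Q,P)\ge\lambda$, take $\widetilde X=Q$. Otherwise, observe that
\[
d_H^2(X,P)\ge d_H^2(X^n,P^n)/n\ge h_n/n>h/n\ge\lambda .
\]
By continuity, some mixture $\widetilde X$ of $Q$ and $X$ has $d_H^2(\widetilde X,P)=\lambda$. The distribution $\widetilde X^{k_2}$ is a mixture of the distributions $Q^j*X^{k_2-j}$ for $0\le j\le k_2$. Each of these is within $d_\cF(Q^j,X^j)\le\eps$ of $X^{k_2}$, so the first condition of \eqref{eq:goal} holds. For $k<k_1$, inequality \eqref{eq:hell} gives $\tv(\widetilde X^k,P^k)\le\sqrt{2k\lambda}\le\eps$, so the second condition holds too.

\emph{Step 3: the three items.} Since $k_2\lambda\ge2mL/n\ge L$, we have $\tv(\widetilde X^k,P^k)\ge1-\eps/2$ for all $k\ge k_2$. Thus $K\le k_2$, and Items 1 and 3 follow from \eqref{eq:goal}. For $k\le k_2$, Item 2 follows from \eqref{eq:goal} and the triangle inequality. For $k>k_2$, the right side of Item 2 exceeds $1$.
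\end{proof}

\section{Pseudo-Hellinger Distance and Other Consequences}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Take $\widetilde X_0$ and $K$ from Theorem~\ref{thm:main}. If $k\le K$, then $Q=\widetilde X_0$ works by Items 1 and 3. If $k>K$, then Item 3 gives $d_{s'}(X_0^k,X_1^k)\ge1-2\eps$, and $Q=X_0$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pseudo}]
The first inequality follows from the triangle inequality and \eqref{eq:hell}, applied to a distribution that attains $\delta$. For the second, take $Q$ from Corollary~\ref{cor:fixed}. Then $d_H(Q,X_1)\ge\delta$, so
\[
d_{s'}(X_0^k,X_1^k)+2\eps\ge\tv(Q^k,X_1^k)\ge1-e^{-k\delta^2}.
\]

Now let $X_1$ be uniform. Take $\eps=1/100$, so that $s'\le Cs$. Corollary~\ref{cor:fixed} gives $Q$ with $d_s(X_0^k,Q^k)\le1/100$ and $\tv(Q^k,X_1^k)\le0.52$. Let $\Delta$ be the gap between $\log_2|\cX|$ and the R\'enyi $\frac12$-entropy $2\log_2\sum_x\sqrt{Q(x)}$. Then $1-d_H^2(Q,X_1)=2^{-\Delta/2}$. Hence $2^{-k\Delta/2}\ge1-\tv(Q^k,X_1^k)\ge0.48$, which gives $\Delta\le3/k$.
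\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogap}]
As in \cite{DT26}, we pass through a growing sequence of sizes. Let $s_0=s$, and let $s_{j+1}\ge s_j$ be the size $s'$ that corresponds to $s_j$. The advantages $d_{s_j}(X_0^k,X_1^k)$ are nondecreasing and lie in $[0,1]$. So for some $j\le1/\eps$, the step from $s_j$ to $s_{j+1}$ gains at most $\eps$. Take $s^*=s_j\le s\cdot\eps^{-O(1/\eps)}$ and apply Corollary~\ref{cor:fixed} at that size. It gives $\tv(Q^k,X_1^k)\le d_{s^*}(X_0^k,X_1^k)+3\eps$. The triangle inequality gives $d_{s^*}(X_0^k,X_1^k)\le\tv(Q^k,X_1^k)+\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Apply Lemma~\ref{lem:partition} to $(U,V)=(X_0,X_1)$ with $\alpha=\eta=\eps$ and $B=k$. The partition does not depend on $k$, and only $k\le1/\eps$ needs to be considered.

For two proxies, take $M=4$ and use the construction of \cite{MPV25}. Let $D_i=(a_iU_i+b_iV_i)/(a_i+b_i)$, $\widetilde X_0=\sum_ia_iD_i$, and $\widetilde X_1=\sum_ib_iD_i$. Then $\tv(\widetilde X_0^k,\widetilde X_1^k)=\tv(a^k,b^k)$, and
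\[
X_0-\widetilde X_0=\widetilde X_1-X_1=\sum_i\frac{a_ib_i}{a_i+b_i}(U_i-V_i).
\]
The coefficients are at most $c_i$, so $d_s(X_b,\widetilde X_b)\le\eps$.

For one proxy, take $M=8/\eps$ and $\widetilde X_0=Y$. Lemma~\ref{lem:proxy} with $h=1$ gives $d_s(X_0,Y)\le\eps$ and $\tv(Y^k,X_1^k)\le\tv(a^k,b^k)+k\eps$.

In both cases, the hybrid argument gives the left inequality of Theorem~\ref{thm:mpv}. Lemma~\ref{lem:partition} gives the right inequality with the stated size.
\end{proof}

\section{Limits of Black-Box Improvements}\label{sec:limits}

We explain the form of Item 1 with an example based on majority, a standard source of lower bounds for the Hardcore Lemma (see \cite{BHKT24}). Let $\beta\in(0,1/8]$ be rational, and choose $n\ge2/\beta^3$ so that $(1/2\pm\beta)n$ are integers. Let $X_0$ and $X_1$ be uniform on the $n$-bit strings of weight $(1/2-\beta)n$ and $(1/2+\beta)n$, respectively. Let $\cX$ be the union of their supports.

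\begin{lemma}\label{lem:limits}
In this example:
\begin{enumerate}[label=(\alph*)]
\item If each $\widetilde X_b$ is a distribution on $\cX$ whose coordinate means are within $\beta/10$ of those of $X_b$, then $\tv(\widetilde X_0,\widetilde X_1)\ge0.9$.
\item An algorithm that reads $q\le1/\beta^2$ bits in total, from any number of samples, distinguishes $X_0$ from $X_1$ with advantage at most $7\beta\sqrt q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Placing mass $\pi$ on the wrong weight moves the average of the coordinate means by $2\beta\pi$. So each $\widetilde X_b$ places mass at most $1/20$ there.

(b) Given the bits read so far, a new bit equals $1$ with probability within $q/(n-q)\le\beta$ of its unconditional mean. The two conditional probabilities thus lie in $[1/4,3/4]$ and differ by at most $4\beta$. Each new bit adds at most $(4\beta)^2/(3/16)\le86\beta^2$ to the KL divergence between the two transcripts. Apply Pinsker's inequality.
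\end{proof}

Let $\eps\le1/100$. First, let $\cF$ consist of the tests that read at most one bit of one sample, and take $\beta\in[10\eps/k,\,12\eps/k]$. By part (a), proxies with single-sample error $\eps/k$ are at distance at least $0.9$. By part (b), matching this distance requires $\Omega(k^2/\eps^2)$ calls. So a black-box proof that goes through single-sample error $\eps/k$ cannot give Theorem~\ref{thm:general}. The case $k=1$ also shows that $q=\Omega(1/\eps^2)$ is necessary in that theorem.

Second, let $\cF$ consist of the tests that select one index $i$ and compute any function of the $i$th bits of all the samples. Suppose that Item 1 held for all $k$. By the law of large numbers, $\widetilde X_0$ would have the same coordinate means as $X_0$, so $\tv(\widetilde X_0,X_1)\ge0.9$. On a single sample, each call reads one bit. Item 3 with $k=1$ would therefore require $\Omega(1/\beta^2)$ calls, and $\beta$ is arbitrary. Thus Item 1 cannot hold for all $k$ if the number of calls is to depend only on $\eps$.

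\section{Conclusion}

We have shown that the computational distinguishability of $X_0^k$ and $X_1^k$ is captured by one product proxy, with an error and a size loss that do not depend on $k$. Three questions remain open here. The number of calls in Theorem~\ref{thm:general} lies between $\eps^{-2}$ and $\eps^{-22}$ up to logarithmic factors, and we do not know the right exponent. Our shuffling argument uses identically distributed samples, whereas the $k$-dependent bounds of \cite{MPV25,DT26} also cover products of distinct factors. Finally, as in those works, our distinguishers are nonuniform.

\end{document}
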